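# SHARP THRESHOLDS IN THE MINIMUM PRINCIPLE FOR STRONGLY MONOTONE EVOLUTION EQUATIONS WITH TWO-POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We study control problems for an evolution equation on $[0,b]$ that is strongly monotone with constant $\theta$, where $(x(0),x(b))$ must lie in a closed convex set $C$. We attach a number $\kappa(C)$ to this set and an essential spectral bound $\Lambda$ to the evolution triple. Under growth and differentiability hypotheses, with the derivative of the operator bounded along the optimal pair, Pontryagin's principle holds in Fritz John form if $\kappa(C)>e^{-\theta b\Lambda}$ and the Lipschitz modulus of the operator is square integrable in time. Both conditions are sharp. In a Hilbert triple with $X\ne H$, every $C$ with $\kappa(C)\le e^{-\theta b\Lambda}$ yields a linear-quadratic counterexample after orthogonal changes of the two endpoints, and no change is needed if the embedding is compact. On bounded domains of dimension at least two, a quasilinear parabolic counterexample with modulus at most $2+\eta(t)$ exists whenever $\eta$ fails to be square integrable on a compact subinterval of $(0,b)$.

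AMS No.: 49K20, 49K27
KEYWORDS: evolution triple, minimum principle, endpoint constraint, essential spectrum, shear flow

## 1. INTRODUCTION

Lions [12] studied control problems in which the initial state is only known to lie in a set, and Ledzewicz [10] treated terminal data. Papageorgiou [16] considered the equation $\dot x+A(t,x,u)=0$, with $A$ strongly monotone in an arbitrary evolution triple and $(x(0),x(b))\in C$. He states a minimum principle for two opposite kinds of set, namely sets with nonempty interior and single points, and he bounds $A_x$ only along the optimal pair. Fixed endpoints are known to be able to destroy all multipliers (Egorov [4]; see also [6], [9]). This raises two questions: how thin may $C$ be, and how large may $A_x$ be away from the optimal pair?

The standard answer to the first question is finite codimensionality of a set built from $C$ and the linearized system. It was developed for semilinear equations by Fattorini [6] and Li and Yong [11], and turned into a priori estimates by Liu, Lü and Zhang [13]. The abstract version in [14] also requires the variations to converge uniformly near the optimum. For parabolic equations see also Hu and Yong [7] and, for two-point constraints, Wang [18]. These works give sufficient conditions. The converse in [13, Proposition 2.1] concerns a lemma used in the proof rather than the principle itself.

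Here we locate both thresholds.

* The principle holds if $\kappa(C)>e^{-\theta b\Lambda}$ and the Lipschitz modulus of $A$ is in $L^2(0,b)$, under the hypotheses of Section 3 (Theorem 3.3). We need no compact embedding, no convexity of the control set and no Fréchet differentiability of $A$.
* In a Hilbert triple with $X\neq H$, no weaker condition on $C$ that is invariant under orthogonal changes of the endpoints suffices for this class of problems. For a compact embedding we characterize the good sets one by one (Theorem 3.4, Corollary 3.5).
* At and below the threshold, the principle can fail for a quasilinear equation whose linearized two-point problem is uniquely solvable. So finite codimensionality cannot replace our condition (Theorem 4.1).
* An integrable Lipschitz modulus, which suffices for ordinary differential equations, does not suffice here, and the exponent $2$ is exact (Theorem 4.2). One version of this example satisfies every hypothesis of [16, Theorem 3.2], so that theorem needs an additional assumption.

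The positive proof follows the method of Ekeland's principle [5] with diffuse variations, as in [11]. Its new ingredient is the contraction estimate of Proposition 3.2. The last example rests on Taylor's enhancement of diffusion by a shear flow [17]. Square integrability of the stream function has a related role in homogenization [1].

## 2. PRELIMINARIES

Let $T=[0,b]$ and let $X\subseteq H\subseteq X^*$ be a real evolution triple, with $X$ separable and reflexive. The three norms are $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$, and $\mathbb B$ is the closed unit ball of $H$. The space $W(T)=\{x\in L^2(X):\dot x\in L^2(X^*)\}$ embeds in $C(T,H)$ and admits integration by parts.

Let $\mathcal A(t,x)$ be measurable in $t$, continuous and strongly monotone in $x$ with constant $\theta$, and bounded by $a_1(t)+a_2\|x\|$ with $a_1\in L^2(T)$. Then $\dot x+\mathcal A(t,x)=f$ has a unique solution in $W(T)$ for each $f\in L^2(X^*)$ and each initial value in $H$ [19, Theorem 30.A]. Solutions $x,y$ with right sides $f,g$ satisfy

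$$|x(t)-y(t)|^2+\theta\int_0^t\|x-y\|^2\le|x(0)-y(0)|^2+\theta^{-1}\int_0^t\|f-g\|_*^2. \tag{1}$$

Put

$$\Lambda=\inf\{\liminf\|x_n\|^2:\ x_n\in X,\ |x_n|=1,\ x_n\rightharpoonup0\text{ in }H\}\in(0,\infty].$$

We have $\Lambda=\infty$ exactly when the embedding is compact, and then $e^{-\theta b\Lambda}$ means $0$. If $X$ is a Hilbert space, $N$ denotes both its Riesz map and the associated self-adjoint operator in $H$. In that case $\Lambda$ is the bottom of the essential spectrum of $N$. Let $P_n$ project $H$ onto the span of the first $n$ vectors of an orthonormal basis.

**LEMMA 2.1** *For each $\mu<\Lambda$ there is $k$ such that $\mu|x|^2\le\|x\|^2+k|P_kx|^2$ on $X$.*

*Proof* Otherwise there are $x_k$ with $|x_k|=1$ and $\|x_k\|^2+k|P_kx_k|^2<\mu$. They tend weakly to $0$, which contradicts $\mu<\Lambda$. *Q.E.D.*

Throughout, $C\subseteq H\times H$ is nonempty, closed and convex, with support function $\sigma_C$ and elements $c=(c_0,c_1)$. Let $\kappa(C)$ be the supremum of all $\gamma\ge0$ for which there are $M>0$ and a compact $K\subseteq H\times H$ with

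$$\{0\}\times\gamma\mathbb B\subseteq MC+K+\mathbb B\times\{0\}. \tag{2}$$

Thus $\kappa(C)$ measures, modulo compact sets, how far the terminal state can move per unit motion of the initial state. It is a quantitative form of the partial compact epi-Lipschitz property of Jourani and Thibault [8], which goes back to [2]. It is unchanged when $C$ is replaced by $(V_0\times V_1)C$ with $V_0,V_1$ orthogonal operators of $H$.

Call a sequence $(\xi_n,\zeta_n)$ *singular* for $C$ if it is weakly null, $|\zeta_n|=1$, and $\sigma_C(\xi_n,\zeta_n)\to0$.

**PROPOSITION 2.2** *Every singular sequence has $\liminf|\xi_n|\ge\kappa(C)$. If $\kappa(C)<\infty$, some singular sequence has $|\xi_n|\to\kappa(C)$.*

*Proof* Taking support functions in (2) gives $\gamma\le o(1)+|\xi_n|$, which proves the first claim.

For the second, a translation lets us assume $0\in C$, so that $\sigma_C\ge0$. Put $\gamma_n=\kappa(C)+1/n$. The closed convex set $nC+n(P_n\mathbb B\times P_n\mathbb B)+\mathbb B\times\{0\}$ misses a point of $\{0\}\times\gamma_n\mathbb B$. Separation gives $(\xi_n,\zeta_n)$ with

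$$n\sigma_C(\xi_n,\zeta_n)+n|P_n\xi_n|+n|P_n\zeta_n|+|\xi_n|<\gamma_n|\zeta_n|.$$

After normalizing $|\zeta_n|=1$, this sequence is singular and $\limsup|\xi_n|\le\kappa(C)$. *Q.E.D.*

For $\dim H=\infty$ we read off the following values.

* $\kappa(C)=\infty$ if $C$ has nonempty interior. The same is true of $C_0\times C_1$ if $C_1$ has interior in a closed affine subspace of finite codimension.
* $\kappa(C_0\times\{x_1\})=0$.
* $\kappa(C)=|\gamma|$ for $C=\{c_1=\gamma c_0\}$, and also for $C=\{c_1\ge\gamma c_0\text{ a.e.}\}$ in $L^2$ of a domain.

## 3. OPTIMALITY CONDITIONS

Let $Y$ be a separable Banach space. We consider the problem

$$\left\{\begin{array}{c}J(x,u)=\varphi(x(0),x(b))+\displaystyle\int_0^bL(t,x(t),u(t))\,dt\to\inf\\[4pt] \dot x+A(t,x,u)=0,\quad x\in W(T),\quad (x(0),x(b))\in C,\quad u\in S_U,\end{array}\right\} \tag{3}$$

where $S_U$ is the set of measurable selections of $U$. We use the following hypotheses.

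**H(U):** $U:T\to2^Y\setminus\{\emptyset\}$ has measurable graph.

**H(A):** $A:T\times X\times Y\to X^*$ is measurable in $t$ and continuous in $(x,u)$. For $t\in T$, $u\in U(t)$ and $x,h\in X$:

(a) $\|A(t,x,u)\|_*\le a_1(t)+a_2\|x\|$, with $a_1\in L^2(T)$;

(b) $A(t,\cdot,u)$ has a Gâteaux derivative $A_x(t,x,u)\in\mathcal L(X,X^*)$, and $A_x(t,x,u)h$ and $A_x(t,x,u)^*h$ are continuous in $x$ with values in $X^*$;

(c) $\langle A_x(t,x,u)h,h\rangle\ge\theta\|h\|^2$, with $\theta>0$;

(d) $\|A_x(t,x,u)h\|_*^2\le m(t)\langle A_x(t,x,u)h,h\rangle$, with $m\in L^1(T)$.

**H(L):** $\varphi\in C^1(H\times H)$. The integrand $L:T\times H\times Y\to\mathbb R$ is measurable in $t$, continuous in $(x,u)$ and $C^1$ in $x$. For each $r$ there is $\ell_r\in L^2(T)$ such that $|L|+|L_x|\le\ell_r(t)$ whenever $|x|\le r$ and $u\in U(t)$.

Conditions (c) and (d) are a time-dependent version of the Murat–Tartar class [15]. They are preserved by averaging, and they imply $\|A_x\|\le m(t)$. Given (c), condition (d) holds if $\|A_x\|\le\eta(t)$ with $\eta\in L^2(T)$: take $m=\eta^2/\theta$. If $A_x$ is symmetric, $\eta\in L^1(T)$ is enough, with $m=\eta$.

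For an optimal pair $(\bar x,\bar u)$ write $\bar c=(\bar x(0),\bar x(b))$ and $B(t)=A_x(t,\bar x(t),\bar u(t))$. As in [16], we assume

**H(B):** $\|B(\cdot)\|_{\mathcal L(X,X^*)}\in L^\infty(T)$.

We say that *the minimum principle holds* at $(\bar x,\bar u)$ if there are $\lambda\ge0$ and $p\in W(T)$, not both zero, such that

$$-\dot p+B(t)^*p+\lambda L_x(t,\bar x,\bar u)=0, \tag{4}$$

$$\bar u(t)\text{ minimizes }v\mapsto\lambda L(t,\bar x(t),v)+\langle A(t,\bar x(t),v),p(t)\rangle\text{ over }U(t)\text{ a.e.}, \tag{5}$$

$$\lambda\varphi'(\bar c)(c-\bar c)+(p(b),c_1-\bar c_1)-(p(0),c_0-\bar c_0)\ge0\quad\text{for all }c\in C. \tag{6}$$

We need two auxiliary results. The first is a standard chattering argument.

**PROPOSITION 3.1** *Assume H(U), H(A), H(L). Let $u,v\in S_U$, $0<s<1$, and let $y\in W(T)$ solve $\dot y+(1-s)A(t,y,u)+sA(t,y,v)=0$. There are $u_j\in S_U$, differing from $u$ on sets of measure at most $sb$, whose states $y_j$ with $y_j(0)=y(0)$ satisfy*

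$$y_j(b)\to y(b),\qquad\int_0^bL(t,y_j,u_j)\,dt\to\int_0^b[(1-s)L(t,y,u)+sL(t,y,v)]\,dt.$$

*Proof* Let $u_j=v$ on $E_j=\bigcup_{i=0}^{j-1}[ib/j,(i+s)b/j]$ and $u_j=u$ elsewhere. Then $1_{E_j}\to s$ weakly* in $L^\infty(T)$. By (1) and (a), $z_j=y_j-y$ is bounded in $W(T)$. With $g=A(t,y,v)-A(t,y,u)$, monotonicity gives

$$\tfrac12|z_j(t)|^2\le\int_0^t(s-1_{E_j})\langle g,z_j\rangle.$$

The integral tends to $0$ if $g$ is replaced by a step function with values in $X$, because $\{(e,z_j(\cdot))\}_j$ is relatively compact in $C(T)$ for $e\in X$. Such step functions are dense in $L^2(X^*)$. Hence $z_j(t)\to0$ boundedly in $H$ for every $t$, and the convergence of the costs follows from H(L). *Q.E.D.*

**PROPOSITION 3.2** *Let $B_n(t),B(t)\in\mathcal L(X,X^*)$ be strongly measurable and satisfy the inequalities (c), (d) with the same $\theta$ and $m$. Suppose that $\|B(\cdot)\|$ is essentially bounded, and that $B_n(t)\to B(t)$ and $B_n(t)^*\to B(t)^*$ strongly for a.e. $t$. Let $h_n,h\in W(T)$ solve*

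$$\dot h_n+B_nh_n=f_n,\qquad\dot h+Bh=f,$$

*where $f_n\to f$ in $L^2(X^*)$ and $h_n(0)\rightharpoonup h(0)$. Then $h_n$ is bounded in $C(T,H)$, $h_n\rightharpoonup h$ in $L^2(X)$, $h_n(t)\rightharpoonup h(t)$ in $H$ for all $t$, and*

$$\limsup|h_n(b)-h(b)|\le e^{-\theta b\Lambda}\limsup|h_n(0)-h(0)|. \tag{7}$$

*Proof* The energy identity bounds $h_n$ in $C(T,H)\cap L^2(X)$ and bounds $\int_0^b\langle B_nh_n,h_n\rangle$ by a constant $M$. By (d),

$$\int_E\|B_nh_n\|_*\le\Big(M\int_Em\Big)^{1/2}\quad\text{for measurable }E\subseteq T. \tag{8}$$

Let $T_r=\{m\le r\}$. By dominated convergence, $B_nz\to Bz$ and $B_n^*z\to B^*z$ in $L^2(T_r,X^*)$ for each $z\in L^2(X)$.

Suppose that a subsequence of $h_n$ tends weakly to $\tilde h$ in $L^2(X)$, and let $e\in X$. Using the convergence of $B_n^*e$ on $T_r$ and (8) off $T_r$, we get, for every $t$,

$$(h_n(t),e)\to(h(0),e)+\int_0^t\langle f-B\tilde h,e\rangle.$$

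So $\tilde h$ solves the same Cauchy problem as $h$. Since $B$ is bounded, $\tilde h\in W(T)$ and $\tilde h=h$. This proves the weak convergences.

Fix $0<\mu<\Lambda$, take $k$ from Lemma 2.1, and put $\rho(t)=e^{2\theta\mu t}$. The symmetric forms

$$q_n(x,y)=\tfrac12\langle(B_n+B_n^*)x,y\rangle-\theta\mu(x,y)+\theta k(P_kx,P_ky)$$

are nonnegative, as is the form $q$ built from $B$. Differentiating $\rho|h_n|^2$ gives

$$\rho(b)|h_n(b)|^2-|h_n(0)|^2+2\int_0^b\rho\,q_n(h_n,h_n)=2\int_0^b\rho\,[\theta k|P_kh_n|^2+\langle f_n,h_n\rangle].$$

The same identity holds for $h$, and the right sides converge. We have $q_n(h_n,h_n)\ge2q_n(h,h_n)-q_n(h,h)$ on $T_r$, and $q_n(h_n,h_n)\ge0$ elsewhere. Letting $n\to\infty$ and then $r\to\infty$ yields $\liminf\int\rho\,q_n(h_n,h_n)\ge\int\rho\,q(h,h)$. Subtracting the two identities, we obtain

$$\rho(b)\big(|h_n(b)|^2-|h(b)|^2\big)\le|h_n(0)|^2-|h(0)|^2+o(1).$$

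By weak convergence, $|h_n(t)|^2-|h(t)|^2=|h_n(t)-h(t)|^2+o(1)$. Let $\mu\uparrow\Lambda$. *Q.E.D.*

**THEOREM 3.3** *If H(U), H(A), H(L) hold and $\kappa(C)>e^{-\theta b\Lambda}$, then the minimum principle holds at every optimal pair of (3) that satisfies H(B).*

*Proof* **Penalization.** The set $C\times S_U$ is complete for the metric $\varrho=|c-c'|+\operatorname{meas}\{u\ne u'\}$. By (1) and (a), the state $x$ with control $u$ and $x(0)=c_0$ depends continuously on $(c,u)$ in $C(T,H)\cap L^2(X)$. Put

$$j(c,u)=\varphi(c)+\int_0^bL(t,x,u)\,dt-J(\bar x,\bar u),\qquad F(c,u)=x(b)-c_1.$$

Let $\psi(r,y)=((r^+)^2+|y|^2)^{1/2}$ and $\Psi_n=\psi(j+n^{-2},F)$. Then $\Psi_n$ is continuous, it is positive by optimality, and $\Psi_n(\bar c,\bar u)=n^{-2}$. Ekeland's principle gives $(c^n,u_n)$ within distance $1/n$ of $(\bar c,\bar u)$ such that

$$\Psi_n(c^n,u_n)\le n^{-2},\qquad\Psi_n\ge\Psi_n(c^n,u_n)-n^{-1}\varrho(\cdot,(c^n,u_n)). \tag{9}$$

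Let $x_n$ be the corresponding state, and let $(\lambda_n,\zeta_n)$ be the unit vector $((j+n^{-2})^+,F)/\Psi_n$ evaluated at $(c^n,u_n)$. Along a subsequence, $\lambda_n\to\lambda\ge0$ and $\zeta_n\rightharpoonup\zeta$. We may also assume that, for a.e. $t$, $x_n(t)\to\bar x(t)$ in $X$ and $u_n(t)=\bar u(t)$ for large $n$.

**Variations.** Let $v\in S_U$, and let $e^n\in C$ tend weakly to $e$. Put

$$s_n=\Psi_n(c^n,u_n)/n,\qquad\tilde c^n=c^n+s_n(e^n-c^n),\qquad A^n=(1-s_n)A(t,\cdot,u_n)+s_nA(t,\cdot,v).$$

Let $y_n$ solve $\dot y_n+A^n(y_n)=0$ with $y_n(0)=\tilde c_0^n$. Then $h_n=(y_n-x_n)/s_n$ satisfies $\dot h_n+B_nh_n=f_n$ and $h_n(0)=e_0^n-c_0^n$, where

$$B_n=\int_0^1A^n_x(x_n+\tau s_nh_n)\,d\tau,\qquad f_n=A(t,x_n,u_n)-A(t,x_n,v).$$

By (a), $f_n\to f=A(t,\bar x,\bar u)-A(t,\bar x,v)$ in $L^2(X^*)$. By (1), $h_n$ is bounded in $C(T,H)\cap L^2(X)$. So, along a further subsequence, $y_n(t)\to\bar x(t)$ in $X$ a.e. By (b) and the bound $\|A_x\|\le m(t)$, Proposition 3.2 applies, with $\dot h+Bh=f$ and $h(0)=e_0-\bar c_0$.

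Define $\alpha_n$ by

$$s_n\alpha_n=\varphi(\tilde c^n)-\varphi(c^n)+\int_0^b[(1-s_n)L(t,y_n,u_n)+s_nL(t,y_n,v)-L(t,x_n,u_n)]\,dt.$$

By H(L) and the weak convergence of $h_n$,

$$\alpha_n\to\alpha=\varphi'(\bar c)(e-\bar c)+\int_0^b[(L_x(t,\bar x,\bar u),h)+L(t,\bar x,v)-L(t,\bar x,\bar u)]\,dt.$$

Insert $\tilde c^n$ and the controls of Proposition 3.1 in (9), and pass to the limit in those controls. The argument of $\psi$ then changes by $s_n(\alpha_n,\,h_n(b)-e_1^n+c_1^n)$, while $\psi$ decreases by at most $s_n(|e^n-c^n|+b)/n$. Whenever $\psi(w)>0$,

$$\psi(w+\delta)\le\psi(w)+(\nabla\psi(w),\delta)+\frac{|\delta|^2}{2\psi(w)}.$$

Dividing by $s_n$ and using $s_n/\Psi_n(c^n,u_n)=1/n$, we get

$$\liminf\big[\lambda_n\alpha_n+(\zeta_n,h_n(b)-e_1^n+\bar c_1)\big]\ge0. \tag{10}$$

**The multiplier.** Take $e^n=e$ for all $n$. By (7), $h_n(b)\to h(b)$ strongly, so $\lambda\alpha+(\zeta,h(b)-e_1+\bar c_1)\ge0$. By H(B), equation (4) has a solution $p\in W(T)$ with $p(b)=-\zeta$. Integration by parts gives

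$$(\zeta,h(b))+\lambda\int_0^b(L_x,h)=-(p(0),h(0))-\int_0^b\langle f,p\rangle.$$

The choice $v=\bar u$ now gives (6). The choice $e=\bar c$ gives the integrated form of (5) for every $v\in S_U$, and Aumann's selection theorem gives (5).

**Nontriviality.** Suppose that $\lambda=0$ and $\zeta=0$. Then $|\zeta_n|\le1$ and $|\zeta_n|\to1$. Choose $\gamma>e^{-\theta b\Lambda}$, $M$ and $K$ as in (2), and write

$$(0,\gamma\zeta_n)=Me^n+k^n+(w_n,0),\qquad e^n\in C,\quad k^n\in K,\quad|w_n|\le1.$$

Along a subsequence $k^n$ converges and $w_n\rightharpoonup w$. Hence $e^n\rightharpoonup e\in C$, and

$$M(e^n-e)=(w-w_n,\gamma\zeta_n)+o(1),\qquad\limsup|w_n-w|\le1.$$

Use these $e^n$ with $v=\bar u$. By (7), the bracket in (10) equals

$$(\zeta_n,h_n(b)-h(b))-(\zeta_n,e_1^n-e_1)+o(1)\le\frac{e^{-\theta b\Lambda}-\gamma}{M}+o(1).$$

This contradicts (10). *Q.E.D.*

The next theorem shows that the condition on $C$ cannot be relaxed, even to equality.

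**THEOREM 3.4** *Let $X\ne H$ be a Hilbert space and let $\kappa(C)\le e^{-\theta b\Lambda}$. There are orthogonal operators $V_0,V_1$ of $H$, numbers $\theta'\ge\theta$ and $R>0$, and functions $f\in L^2(X^*)$, $g\in L^\infty(H)$, such that the scalar control problem*

$$\left\{\begin{array}{c}\tfrac12|x(0)|^2+\tfrac12\displaystyle\int_0^bu^2\,dt\to\inf\\[4pt] \dot x+\theta'Nx=f+gu,\quad(x(0),x(b))\in(V_0\times V_1)C,\quad|u(t)|\le R\end{array}\right\} \tag{11}$$

*has an optimal pair at which the minimum principle fails. If the embedding is compact, one can take $V_0=V_1=I$ and $\theta'=\theta$.*

*Proof* **Step 1: resonance.** Write $\kappa=\kappa(C)$, and take a singular sequence with $|\xi_n|\to\kappa$. If $\kappa=0$, put $\theta'=\theta$. Otherwise $\Lambda<\infty$, and we define $\theta'\ge\theta$ by $e^{-\theta'b\Lambda}=\kappa$. Let $\Phi=e^{-\theta'bN}$. We shall arrange that

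$$\xi_n+\Phi\zeta_n\to0. \tag{12}$$

For a compact embedding this holds already, since $\kappa=0$ and $\Phi$ is compact.

In general, $\kappa$ belongs to the essential spectrum of $\Phi$. For $\kappa=0$ this is because $N$ is unbounded. So there is an orthonormal sequence $w_n$ with $\Phi w_n-\kappa w_n\to0$. By the Gram–Schmidt process, a weakly null sequence of unit vectors has a subsequence that is asymptotic to an orthonormal sequence. Discarding every other term makes the orthogonal complements infinite dimensional. Hence, along a subsequence, there are orthogonal $V_0,V_1$ with $V_1\zeta_n-w_n\to0$ and $V_0\xi_n+\kappa w_n\to0$. Replacing $C$ by $(V_0\times V_1)C$ and $(\xi_n,\zeta_n)$ by $(V_0\xi_n,V_1\zeta_n)$ gives (12).

**Step 2: the value function.** Let $(e_j)$ be an orthonormal basis of $H$. Choose disjoint nondegenerate subintervals of $T$, and put $g=2^{-j}e_j$ on the $j$th of them and $g=0$ elsewhere. Define $G:L^2(T)\to H$ by

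$$Gu=\int_0^be^{-\theta'(b-t)N}g(t)u(t)\,dt,\qquad(G^*\zeta)(t)=(e^{-\theta'(b-t)N}g(t),\zeta).$$

The operator $G^*$ is injective, because $s\mapsto(e^{-sN}e_j,\zeta)$ is analytic for $s>0$. It maps weakly convergent sequences to sequences convergent in $L^\infty(T)$, because the vectors $e^{-\theta'(b-t)N}g(t)$ lie in a compact set. Let

$$\nu(y)=\inf\{\tfrac12|c_0|^2+\tfrac12\|u\|_2^2:\ c\in C,\ u\in L^2(T),\ \Phi c_0+Gu-c_1=y\}.$$

By weak compactness and strict convexity, $\nu$ is proper, convex and lower semicontinuous, and a finite infimum is attained at a unique $(c,u)$. If $\zeta\in\partial\nu(y)$, varying $u$ in the subgradient inequality shows that this minimizer has $u=G^*\zeta$. In particular, $\partial\nu(y)$ has at most one element.

For $\nu(y)\le r$ we have

$$-(\zeta_n,y)\le\sigma_C(\xi_n,\zeta_n)+\sqrt{2r}\,\big(|\xi_n+\Phi\zeta_n|+\|G^*\zeta_n\|_2\big),$$

and the right side tends to $0$. Since the $\zeta_n$ are weakly null unit vectors, the closed set $\{\nu\le r\}$ contains no ball. By Baire's theorem, $\operatorname{dom}\nu$ has empty interior.

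**Step 3: enlarging a subgradient.** We claim that for $\zeta\in\partial\nu(y)$ and $\varepsilon>0$ there are $y'$ and $\zeta'\in\partial\nu(y')$ with

$$|y'-y|+\|G^*(\zeta'-\zeta)\|_\infty\le\varepsilon,\qquad|\zeta'-\zeta|=1,\qquad|\zeta'|^2\ge|\zeta|^2+\tfrac12. \tag{13}$$

Take $w\notin\operatorname{dom}\nu$. Let $y_s=(I+s(\partial\nu-\zeta))^{-1}w$ and $z_s=(w-y_s)/s$, so that $\zeta+z_s\in\partial\nu(y_s)$. The resolvent is nonexpansive and fixes $y$, so $|y_s-y|\le|w-y|$.

The function $s\mapsto|z_s|$ is continuous and tends to $0$ as $s\to\infty$. It tends to $\infty$ as $s\downarrow0$, because $w$ lies outside the domain of the maximal monotone operator $\partial\nu-\zeta$ [3, Proposition 2.6]. Choose $s$ with $|z_s|=1$.

Now let $w\to y$ outside $\operatorname{dom}\nu$. Every weak cluster point of $\zeta+z_s$ belongs to $\partial\nu(y)=\{\zeta\}$, so $z_s\rightharpoonup0$. This gives (13).

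**Step 4: iteration.** By (13) we can start from some $0\ne\zeta^1\in\partial\nu(y^1)$. Given $(y^j,\zeta^j)$, let $d_j$ be the $L^\infty$ distance from $G^*\zeta^j$ to the compact set $G^*(\tfrac12|\zeta^j|\mathbb B)$. It is positive because $G^*$ is injective. Obtain $(y^{j+1},\zeta^{j+1})$ from (13) with

$$\varepsilon=\varepsilon_j=2^{-j-1}\min_{i\le j}\min\{d_i,1/|\zeta^i|\}.$$

Then $|\zeta^j|\to\infty$, $y^j\to\bar y$, and $G^*\zeta^j\to\bar u$ in $L^\infty(T)$. Moreover,

$$\|\bar u-G^*\zeta^j\|_\infty<d_j,\qquad|\zeta^j|\,|\bar y-y^j|\le2^{-j}.$$

The first inequality shows that $\bar u\notin G^*(H)$. The second gives $\nu(\bar y)\ge\nu(y^j)-2^{-j}$.

Also $\nu(y^{j+1})\le\nu(y^j)+(|\zeta^j|+1)\varepsilon_j$, so the values $\nu(y^j)$ are bounded. The minimizers $(c^j,G^*\zeta^j)$ for $y^j$ therefore have a weak cluster point $(\bar c,\bar u)$. It is feasible for $\bar y$, and its cost is at most $\limsup\nu(y^j)\le\nu(\bar y)$. Thus it is the minimizer for $\bar y$.

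**Step 5: conclusion.** Put $z(t)=-(t/b)e^{-(b-t)N}\bar y$, which belongs to $W(T)$. Let $f=\dot z+\theta'Nz$ and $R=\|\bar u\|_\infty+1$. Solutions of the equation in (11) satisfy $x(b)=\Phi x(0)+Gu-\bar y$. So $\bar u$, with initial state $\bar c_0$, is optimal for (11).

Conditions (4) and (5) give $\lambda\bar u=G^*p(b)$. Since $\bar u\notin G^*(H)$, we get $\lambda=0$. Since $G^*$ is injective, we then get $p=0$. *Q.E.D.*

Fix the triple, $b$ and $\theta$. Call $C$ *qualified* if, for all data satisfying H(U), H(A), H(L), the minimum principle holds at each optimal pair satisfying H(B). Problem (11) satisfies these hypotheses, so the two theorems give the following.

**COROLLARY 3.5** *Let $X\ne H$ be a Hilbert space. The sets $(V_0\times V_1)C$, with $V_0,V_1$ orthogonal, are all qualified if and only if $\kappa(C)>e^{-\theta b\Lambda}$. If the embedding is compact, $C$ itself is qualified if and only if $\kappa(C)>0$.*

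**Remarks.** (1) Let $\Lambda_1=\inf\{\|x\|^2:|x|=1\}$. If $\lambda=0$, then $(p(0),-p(b))$ is a nonzero normal to $C$ at $\bar c$, and (4) gives $|p(0)|\le e^{-\theta b\Lambda_1}|p(b)|$. If $C$ has no such normal, we may take $\lambda=1$.

(2) For convex $U(t)$ and data differentiable in $u$, (5) implies $(\lambda L_u+A_u^*p,v-\bar u)\ge0$. With $\lambda=1$ this is inequality (2) of [16], after correcting the sign of its second term.

(3) The sufficiency asserted in [16] fails even for a linear cost. Take $\dot x+(1+u^2)x=0$, $L=x$, $U=[-1,1]$ and $C=[1,2]\times\mathbb R$. The pair $(e^{-t},0)$ satisfies the conditions of [16] with $p=e^{t-b}-1$, but $u=1$ is cheaper.

(4) Unlike [16], we allow an endpoint cost and do not require $\langle A(t,x,u),x\rangle\ge c\|x\|^2$, a condition that excludes additive controls. Theorem 3.4 uses both freedoms. For noncompact embeddings we do not claim that each individual set below the threshold is unqualified.

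## 4. EXAMPLES

Let $Z\subseteq\mathbb R^d$, $H=L^2(Z)$ and $X=H_0^1(Z)$, with $\|x\|=\|Dx\|_2$. Suppose that a flux $a(t,z,y)$ is $C^1$ in $y$, with $|a_y|$ bounded for each $t$. Then $A(t,x)=-\operatorname{div}a(t,z,Dx)$ satisfies H(A)(b) by dominated convergence, although in general it is not Fréchet differentiable.

We first take the strip $Z=\mathbb R\times(0,\pi)$, for which $\Lambda=\Lambda_1=1$, and the constraint $x(b)=\gamma x(0)$ with $\gamma>0$. If $\gamma>e^{-\theta b}$, Theorem 3.3 and Remark (1) give the minimum principle with $\lambda=1$. For the remaining values of $\gamma$, a regular linearization does not help.

**THEOREM 4.1** *Let $Z=\mathbb R\times(0,\pi)$, $0<\gamma\le e^{-\theta b}$ and $C=\{c_1=\gamma c_0\}$. There is a problem (3), with a smooth uniformly elliptic flux and $\varphi=0$, that satisfies H(U), H(A), H(L) and has an optimal pair satisfying H(B) at which the minimum principle fails. Yet for each $y\in H$ the linearized equation $\dot h+Bh=0$ has exactly one solution with $h(b)-\gamma h(0)=y$.*

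*Proof* Define $\theta'\ge\theta$ by $\gamma=e^{-\theta'b}$, and put

$$\delta(z)=e^{-z_1^2},\qquad a(z,y)=\theta'y+\frac{\delta(z)\,y}{\sqrt{\delta(z)^2+|y|^2}},\qquad g(z)=\frac{\sin z_2}{1+|z_1|}.$$

Then $\theta'I\le a_y\le(\theta'+1)I$, $a_y(z,0)=(\theta'+1)I$ and $|a-\theta'y|\le\delta\in L^1(Z)$. We minimize $\int_0^b(u+u^2)\,dt$ subject to $|u|\le1$ and

$$\partial_tx-\operatorname{div}a(z,Dx)=u(t)e^{-\theta't}g,\qquad x(b)=\gamma x(0).$$

Let $w_n=\phi(z_1/n)\sin z_2$, where $0\le\phi\in C_c^\infty(\mathbb R)$ and $\phi=1$ near $0$. Then $|\Delta w_n+w_n|\to0$, $Dw_n$ is uniformly bounded, and $(g,w_n)\to\infty$. Testing the equation with $e^{\theta't}w_n$ gives, for any admissible pair,

$$0=e^{\theta'b}(x(b),w_n)-(x(0),w_n)=(g,w_n)\int_0^bu\,dt+O(1).$$

Hence $\int u=0$ for every admissible pair, and $(0,0)$ is optimal.

At this pair $B=-(\theta'+1)\Delta$. Its propagator over $T$ has norm $e^{-(\theta'+1)b}<\gamma$, which proves the last assertion. Condition (6) says that $p(0)=\gamma p(b)$, so (4) forces $p=0$. Then (5) says that $v=0$ minimizes $\lambda(v+v^2)$ on $[-1,1]$, so $\lambda=0$. *Q.E.D.*

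Finally we show that square integrability of the Lipschitz modulus cannot be weakened. In this example the effective decision variable is the initial state, as in [12].

**THEOREM 4.2** *Let $Z$ be a bounded domain with $d\ge2$, and let $0<t_0<t_1<b$. Let $\eta:T\to[0,\infty)$ be measurable with $\int_{t_0}^{t_1}\eta^2=\infty$. There is a problem (3) with $C=\mathbb B\times\mathbb B$, $U=[-1,1]$, $\varphi=0$ and a convex $L$ satisfying H(L), whose operator $A=A(t,x)$ satisfies H(A)(a)–(c) with $\theta=\frac12$ and*

$$\langle A(t,x),x\rangle=\|x\|^2,\qquad A_x(t,0)=-\Delta,\qquad\|A_x(t,x)\|\le2+\eta(t).$$

*Its only optimal pair is $(0,0)$, and the minimum principle fails there. One may take either*

(i) *$A=-\operatorname{div}a(t,z,Dx)$, with $a$ smooth in $(z,y)$; or*

(ii) *$A(t,\cdot)\in C^\infty(X,X^*)$, in which case all hypotheses of [16, Theorem 3.2] hold.*

For instance, $\eta(t)=|t-b/2|^{-1/2}$ gives a modulus that lies in $L^q(T)$ for every $q<2$.

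*Proof* **Step 1: fast shear flows.** Let $\mathsf Ry=(-y_2,y_1,0,\dots,0)$ and $\psi_k=\cos(kz_1)$. Define the skew operator $Q_k$, of norm at most $1$, by

$$\langle Q_kx,w\rangle=\int_Z\psi_k\,\mathsf RDx\cdot Dw.$$

For an interval $I=[\alpha,\omega]$ and $\beta\in L^\infty(I)$, let $\Sigma_k\in\mathcal L(H)$ be the propagator over $I$ of

$$\dot x-\Delta x+\beta(t)Q_kx=0. \tag{14}$$

Choose $c_Z>0$ with $|\partial_2x|^2\ge2c_Z|x|^2$ on $X$. We claim that

$$\limsup_{k\to\infty}\|\Sigma_k\|\le\exp\Big(-c_Z\int_I\beta^2\Big). \tag{15}$$

Let $x_k$ solve (14) with $|x_k(\alpha)|\le1$. From any subsequence we can extract one that converges to some $x$, weakly in $W(I)$ and strongly in $L^2(I\times Z)$. Since $\psi_k$ does not depend on $z_2$, we have the weak $L^2$ limits

$$\psi_k\partial_2x_k\rightharpoonup0,\qquad\psi_k^2\partial_2x_k\rightharpoonup\tfrac12\partial_2x.$$

Test (14) with $k^{-1}\sin(kz_1)\phi$, where $\phi\in C_c^\infty((\alpha,\omega)\times Z)$. This shows that $\psi_k\partial_1x_k-\beta\psi_k^2\partial_2x_k\rightharpoonup0$. Hence $\psi_k\partial_1x_k\rightharpoonup\tfrac12\beta\,\partial_2x$, and

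$$\dot x-\Delta x-\tfrac12\beta^2\partial_2^2x=0.$$

Consequently $|x(t)|\le\exp(-c_Z\int_\alpha^t\beta^2)$. Along a further subsequence $|x_k(t)|\to|x(t)|$ a.e., and $|x_k(\omega)|\le|x_k(t)|$ for all $t$. Letting $t\uparrow\omega$ proves (15).

**Step 2: the operator.** Some point of $[t_0,t_1]$ has a side on which $\eta^2$ is not integrable over any one-sided neighborhood in $[t_0,t_1]$. By monotone convergence we can therefore choose disjoint intervals $I_j=[\alpha_j,\omega_j]\subseteq[t_0,t_1]$ and bounded measurable functions $0\le\beta_j\le\eta$ on $I_j$ with $\int_{I_j}\beta_j^2\ge j$. We also arrange that $\beta_j=0$ on an initial segment of $I_j$, and denote the rest of $I_j$ by $I_j'$.

By (15), we can fix $k_j$ so that the propagator of (14) on $I_j$, with $\beta=\beta_j$ and $k=k_j$, has norm at most $\gamma_j=2e^{-c_Zj}$.

Put $M_j=1+\sup\beta_j$ and $\rho_j=M_j^{-1}e^{-3M_j}$. For any $\delta_j\in(0,\rho_j)$, a cutoff in the variable $\log s$ gives $\chi_j\in C_c^\infty(0,1/M_j)$ with

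$$0\le\chi_j\le1,\qquad\chi_j=1\text{ on }[\delta_j,\rho_j],\qquad|s\chi_j'(s)|\le\frac1{2M_j}.$$

We fix $\delta_j$ in Step 3. Let $A=-\Delta$ outside the intervals $I_j$. On $I_j$ put

$$\text{(i)}\quad a(t,z,y)=y+\beta_j(t)\chi_j(|y|)\psi_{k_j}(z)\,\mathsf Ry,\qquad\text{(ii)}\quad A(t,x)=-\Delta x+\beta_j(t)\chi_j(\|x\|)Q_{k_j}x.$$

In either case, the derivative of the added term is a skew operator of norm at most $\beta_j(t)$ plus an operator of norm at most $\frac12$. The added term is bounded uniformly in $t$ and $x$, vanishes near $0$, and is orthogonal to its argument. This gives all the stated properties of $A$. In particular, $|x(t)|$ is nonincreasing along solutions.

**Step 3: small solutions are damped.** We treat case (i). For case (ii), replace $|Dw(t,z)|$ by $\|w(t)\|$ in the cutoffs.

Let $x$ solve the nonlinear equation with $|x(\alpha_j)|\le r$. Let $w$ solve (14) on $I_j$ with $w(\alpha_j)=x(\alpha_j)/r$. Applying (1) to $x$ and $rw$ gives

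$$|x(\omega_j)|\le\gamma_jr+\sqrt2\,M_jr\,\big\|(1-\chi_j(r|Dw|))Dw\big\|_{L^2(I_j'\times Z)}. \tag{16}$$

The heat semigroup is compact and acts on the initial segment of $I_j$. So the functions $Dw$ with $|w(\alpha_j)|\le1$ form a relatively compact set in $L^2(I_j'\times Z)$. Hence there is $r_j>0$, independent of $\delta_j$, such that for $r\le r_j$ the $L^2$ norm of $Dw$ over $\{r|Dw|>\rho_j\}\subseteq I_j'\times Z$ is at most $\gamma_j/M_j$. We may take $r_j$ strictly decreasing to $0$.

Now choose $\delta_j$ so small that, for $r\ge r_{j+1}$, the norm of $Dw$ over $\{r|Dw|<\delta_j\}$ is also at most $\gamma_j/M_j$. By (16), $|x(\omega_j)|\le3\gamma_jr$ for $r\in[r_{j+1},r_j]$.

Let $\mu(r)$ be the supremum of $|x(t_1)|$ over all solutions with $|x(t_0)|\le r$. Since $|x(t)|$ is nonincreasing, we have shown that

$$\mu(r)\le r,\qquad\mu(r)=o(r)\quad\text{as }r\downarrow0.$$

**Step 4: the cost.** Choose a bounded, continuous, nondecreasing function $\epsilon$ with $\epsilon(0)=0$ and $r\epsilon(r)\ge\mu(r)$. Put $\Omega(r)=\int_0^{2r}\epsilon$. Then $\Omega\ge\mu$, and $x\mapsto\Omega(|x|)$ is convex and $C^1$ on $H$. Let $e$ be a first Dirichlet eigenfunction with $|e|=1$, and set

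$$L(t,x,u)=\frac{1_{(0,t_0)}(t)}{t_0}\,\Omega(|x|)+\frac{1_{(t_1,b)}(t)}{b-t_1}\,(e,x)+|x|^2+u^2.$$

Every admissible pair satisfies

$$J(x,u)\ge\Omega(|x(t_0)|)-|x(t_1)|+\int_0^b(|x|^2+u^2)\,dt\ge\int_0^b(|x|^2+u^2)\,dt.$$

So $(0,0)$ is the unique optimal pair.

Its endpoints lie in the interior of $C$, so (6) gives $p(0)=p(b)=0$. Since $B=-\Delta$, testing (4) with $e^{-\Lambda_1t}e$ gives

$$0=\frac{\lambda}{b-t_1}\int_{t_1}^be^{-\Lambda_1t}\,dt.$$

Thus $\lambda=0$, and then $p=0$. *Q.E.D.*
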